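# OPTIMALITY CONDITIONS FOR THE STATE-CONSTRAINED OBSTACLE PROBLEM BY FREEZING THE CONTACT SET

Claude

*Autonomous unpublished manuscript*

**Key Words:** Obstacle Problem, State Constraints, Lagrange Multipliers, Generalized Derivative.

**AMS Subject Classification:** 49J40, 49K20.

**Abstract**

We give a short proof of the optimality system of Bergounioux and Tiba for the control of the obstacle problem with a convex state constraint. The hypotheses are theirs: the source term is zero, the zero state is admissible and the zero control is interior to the control set. The multiplier is obtained from one convex problem, in which the contact set is frozen, and it satisfies additional pointwise conditions. The same multiplier rule yields their conditions for the relaxed problem, for which the zero control need only be admissible.

## 1 Introduction

This note concerns first order conditions for the control of an elliptic obstacle problem. The subject goes back to Mignot [10], Barbu [1] and Mignot and Puel [11], and the existence of multipliers is examined by Bergounioux and Mignot [2]. State constraints are treated by He [6], Bergounioux and Tiba [3] and, in the pointwise case, Neitzel and Wachsmuth [12]. Our purpose is to simplify the proof of the main result of [3], its Theorem 3.3, which allows an arbitrary closed convex state constraint. We know of no proof other than the original one.

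The problem $(\mathcal P)$ is

$$\min\Big\{J(y,u)=\frac12\int_\Omega (y-y_d)^2\,dx+\frac M2\int_\Omega u^2\,dx\Big\}\tag{1.1}$$

over the pairs such that $u\in U_{ad}$, $y\in H^1_0(\Omega)_+$ and

$$a(y,\varphi-y)\ge\int_\Omega u(\varphi-y)\,dx\qquad\forall\varphi\in H^1_0(\Omega)_+ .\tag{1.2}$$

Here $\Omega\subset\mathbb R^n$ is a bounded smooth domain, $y_d\in L^2(\Omega)$, $M>0$, and $U_{ad}\subset L^2(\Omega)$ is closed and convex. As in the theorems of [3], there is no source term. The form $a$ is coercive on $H^1_0(\Omega)$. It is associated with a second order operator $A$ in divergence form, with Lipschitz leading coefficients and bounded lower order ones. Thus $A:H^2(\Omega)\to L^2(\Omega)$ is bounded, and we write $A^*:L^2(\Omega)\to (H^2(\Omega))'$ for its adjoint.

We denote by $\|\cdot\|$, $(\cdot,\cdot)$ the norm and scalar product of $L^2(\Omega)$, by $\|\cdot\|_2$, $(\cdot,\cdot)_2$ those of $H^2(\Omega)$, and by $\langle\cdot,\cdot\rangle$ the duality between $(H^2(\Omega))'\supset L^2(\Omega)$ and $H^2(\Omega)$. For a convex set $S$, $\partial I_S$ is its normal cone. The characteristic function of a set $E$ is $1_E$, and $g_\pm=\max(\pm g,0)$.

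Following [11, 3], we use the classical equivalent form of (1.2): $y\in H^2(\Omega)\cap H^1_0(\Omega)$ and, for some $\xi\in L^2(\Omega)$,

$$T[y,u,\xi]:=Ay-u-\xi=0,\qquad y\ge0,\qquad \xi\ge 0,\tag{1.3}$$

$$(y,\xi)=0.\tag{1.4}$$

The difficulty is that (1.4) is not convex. In [3], the state equation and (1.4) are penalized. One then has to solve a nonconvex problem in three unknowns, prove that its solutions converge strongly, derive their optimality system, bound the approximate multipliers and extract a limit.

We do not approximate the control problem. Once the contact set of the optimal state is frozen, (1.4) holds automatically and the problem is convex, so the multiplier comes directly from convex analysis. The generalized derivative of [3] is itself defined through approximating families. We produce them by explicit formulas from the minimizer of one strongly convex quadratic functional of $y$ alone.

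The ingredients have precedents. Convex or smooth pieces of a complementarity constraint are a standard tool, see Luo, Pang and Ralph [7] and, in Lebesgue spaces, Harder and Wachsmuth [5]. Using normals at nearby points is the idea of the sequential calculus of Thibault [13], and the proximal term in our functional is the device of [1]. The effect of oscillations on weak limits of normals to a complementarity set was studied by Mehlitz and Wachsmuth [9].

Section 2 treats the relaxed problem of [3]. Section 3 contains the main result and is independent of Section 2. Both use the following textbook multiplier rule.

**Lemma 1.1** *Let $D$ be a convex subset of a vector space $X$, let $\Phi:X\to[0,\infty)$ be convex, and let $L$ be a linear map from $X$ to a Hilbert space $Y$. Suppose that $\bar x$ minimizes $\Phi$ on $D\cap\ker L$, and that $L$ maps some set $\{x\in D:\Phi(x)\le c\}$ onto a neighbourhood of $0$. Then there is $q\in Y$ such that*

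$$\Phi(\bar x)\le\Phi(x)+(q,Lx)_Y\qquad\forall x\in D .$$

*Proof.-* The function $v(\chi)=\inf\{\Phi(x):x\in D,\ Lx=\chi\}$ is convex, nonnegative and at most $c$ near $0$. A convex function which is finite at a point and bounded above near it has a subgradient there [4, Chapter I, Lemma 2.1 and Proposition 5.2]. If $-q\in\partial v(0)$, then $\Phi(x)\ge v(Lx)\ge \Phi(\bar x)-(q,Lx)_Y$ for $x\in D$. ∎

## 2 The Relaxed Problem

Fix $\alpha>0$ and $R>0$, and let $\mathcal D$ be the convex set of triples

$$x=[y,u,\xi]\in (H^2(\Omega)\cap H^1_0(\Omega))\times U_{ad}\times L^2(\Omega),\qquad y\ge0,\quad \xi\ge0,\quad\|\xi\|\le R .$$

The problem $(\mathcal P_\alpha)$ consists in minimizing $J$ on $\mathcal D$ subject to $Tx=0$ and $(y,\xi)\le\alpha$. In [3], $U_{ad}$ is bounded and $R$ is chosen in terms of its bound; we do not need this. The next statement is Theorem 2.6 of [3].

**Theorem 2.1** *Assume $0\in U_{ad}$. Let $x_\alpha=[y_\alpha,u_\alpha,\xi_\alpha]$ solve $(\mathcal P_\alpha)$, and define $p_\alpha\in H^1_0(\Omega)$ by $a(\varphi,p_\alpha)=(y_\alpha-y_d,\varphi)$ for all $\varphi\in H^1_0(\Omega)$. There are $q_\alpha\in L^2(\Omega)$ and $\lambda_\alpha\ge0$ such that, for all $[y,u,\xi]\in\mathcal D$,*

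$$(p_\alpha+q_\alpha,A(y-y_\alpha))+\lambda_\alpha(\xi_\alpha,y-y_\alpha)\ge0,\tag{2.1}$$

$$(Mu_\alpha-q_\alpha,u-u_\alpha)\ge0,\qquad(\lambda_\alpha y_\alpha-q_\alpha,\xi-\xi_\alpha)\ge0,\tag{2.2}$$

$$\lambda_\alpha[(y_\alpha,\xi_\alpha)-\alpha]=0.\tag{2.3}$$

*Proof.-* Put

$$g(x)=(y,\xi)+\tfrac12\|(y-y_\alpha)-(\xi-\xi_\alpha)\|^2 .$$

Its quadratic part is $\frac12\|y\|^2+\frac12\|\xi\|^2$, so $g$ is convex. It majorizes $(y,\xi)$ and has the same value and derivative at $x_\alpha$. Hence $[x_\alpha,0]$ minimizes $J$ on $D\cap\ker L$, where

$$D=\{[x,s]\in\mathcal D\times\mathbb R: g(x)\le\alpha+s\},\qquad L[x,s]=[Tx,s].$$

Choose $t\in(0,1)$ so small that

$$g((1-t)x_\alpha)\le(1-t)^2\alpha+\tfrac{t^2}2\|y_\alpha-\xi_\alpha\|^2<\alpha .$$

For $\chi\in L^2(\Omega)$, set $x_\chi=(1-t)x_\alpha+[A^{-1}\chi_+,0,\chi_-]$, where $A^{-1}:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ is the bounded solution operator of the Dirichlet problem. Then $Tx_\chi=\chi$. By the maximum principle and $0\in U_{ad}$, we have $x_\chi\in\mathcal D$ when $\|\chi\|\le tR$. By continuity, $[x_\chi,s]\in D$ and $J(x_\chi)$ is bounded for $[\chi,s]$ near $0$.

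Lemma 1.1 therefore gives $[q_\alpha,\lambda_\alpha]$ with

$$J(x_\alpha)\le J(x)+(q_\alpha,Tx)+\lambda_\alpha s\qquad\forall x\in\mathcal D,\ \forall s\ge g(x)-\alpha .$$

The choice $x=x_\alpha$ yields $\lambda_\alpha\ge0$ and (2.3). The choice $s=g(x)-\alpha$ then shows that $x_\alpha$ minimizes $J+(q_\alpha,T\,\cdot)+\lambda_\alpha g$ on $\mathcal D$. Differentiating in each variable gives (2.1) and (2.2). ∎

**Remark 2.1** *The triple $[A^{-1}\chi_+,0,\chi_-]$ is taken from [3], and tangent convex majorants are a familiar device [8]. Theorem 2.1 also falls within the classical multiplier theory of Zowe and Kurcyusz [14].*

## 3 The Problem with State Constraints

We now add to $(\mathcal P)$ the constraint $y\in K$, where $K\subset H^1_0(\Omega)$ is closed and convex. The hypotheses are those of [3, Theorem 3.3]:

$$0\in K,\qquad 0\in\operatorname{Int}(U_{ad})\ \text{ in }L^2(\Omega).\tag{3.1}$$

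Let $[y^*,u^*]$ be an optimal pair and $\xi^*=Ay^*-u^*$. We put

$$C=K\cap H^2(\Omega)_+,\qquad Z=\{x\in\Omega:y^*(x)=0\},\qquad C_Z=\{y\in C: y=0\text{ a.e. on }Z\}.$$

The set $C$ is closed and convex in $H^2(\Omega)$. By (1.3) and (1.4), $\xi^*=0$ a.e. outside $Z$.

**Theorem 3.1** *Under (3.1), there is $q^*\in L^2(\Omega)$ such that, with $\delta=A^*q^*+y^*-y_d$,*

$$\langle\delta,y-y^*\rangle\ge0\qquad\forall y\in C_Z,\tag{3.2}$$

$$(Mu^*-q^*,u-u^*)\ge0\qquad\forall u\in U_{ad},\tag{3.3}$$

$$q^*\le0\ \text{ a.e. on }Z,\qquad q^*\xi^*=0\ \text{ a.e. in }\Omega.\tag{3.4}$$

*Proof.-* Consider the convex set

$$D=C_Z\times U_{ad}\times\{\xi\in L^2(\Omega)_+:\xi=0\text{ a.e. outside }Z\}.$$

All its elements satisfy (1.4), so $[y^*,u^*,\xi^*]$ minimizes $J$ on $D\cap\ker T$. By (3.1), $[0,-\chi,0]\in D$ for all small $\chi\in L^2(\Omega)$. The cost is bounded on these triples, and $T[0,-\chi,0]=\chi$. By Lemma 1.1, there is $q^*$ such that $[y^*,u^*,\xi^*]$ minimizes $J(y,u)+(q^*,Ay-u-\xi)$ on $D$.

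Varying $y$ and $u$ gives (3.2) and (3.3). Varying $\xi$ gives $(q^*,\xi-\xi^*)\le0$. With $\xi=\xi^*+1_Z\,q^*_+$ we get $q^*\le0$ on $Z$, hence $q^*\xi^*\le0$ a.e. With $\xi=0$ we get $(q^*,\xi^*)\ge0$, and (3.4) follows. ∎

We recall the generalized derivative of [3, Definition 3.1].

**Definition 3.1** *Let $m>0$ and $K_\varepsilon=\{s\in L^2(\Omega):\operatorname{dist}_{L^2}(s,K)\le\varepsilon m\}$. An element $\delta\in(H^2(\Omega))'$ belongs to $\tilde D\partial I_{K\cap L^2(\Omega)_+}(y^*,w)\,q$ if there are $y_\varepsilon,r_\varepsilon,w_\varepsilon,\tilde w_\varepsilon$ with*

$$w_\varepsilon\in\partial I_C(y_\varepsilon)\subset (H^2(\Omega))',\qquad\tilde w_\varepsilon\in\partial I_{K_\varepsilon\cap L^2(\Omega)_+}(y_\varepsilon+\varepsilon r_\varepsilon)\subset L^2(\Omega),$$

*such that, as $\varepsilon\to0$,*

- *$y_\varepsilon\to y^*$ in $H^2(\Omega)$, $\tilde w_\varepsilon\to w$ in $L^2(\Omega)$ and $w_\varepsilon\to w$ in $(H^2(\Omega))'$, strongly;*
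- *$r_\varepsilon\rightharpoonup q$ in $L^2(\Omega)$ and $(\tilde w_\varepsilon-w_\varepsilon)/\varepsilon\rightharpoonup\delta$ in $(H^2(\Omega))'$, weakly.*

In [3], $m$ is an unspecified upper bound for the norms of the directions $r_\varepsilon$ constructed there, so any sufficiently large constant is allowed. The following statement therefore contains [3, Theorem 3.3].

**Theorem 3.2** *Assume (3.1), and let $q^*$ be given by Theorem 3.1. Then, for every $m>\|q^*\|$,*

$$-A^*q^*\in y^*-y_d-\tilde D\partial I_{K\cap L^2(\Omega)_+}(y^*,-\xi^*)(-q^*),\tag{3.5}$$

$$q^*\in Mu^*+\partial I_{U_{ad}}(u^*).\tag{3.6}$$

*Proof.-* Relation (3.6) is (3.3). For (3.5), we show that $\delta$ satisfies Definition 3.1 with $w=-\xi^*$ and $q=-q^*$. We need to push the states to zero on $Z$, and also to move them in the direction $-q^*$. We do these two things on alternating thin strips.

Take $\theta\in(0,1)$ with $\|q^*\|<\theta m$, and let $\sigma_\varepsilon$ be the characteristic function of $\{x:x_1/\varepsilon\in\mathbb Z+[0,\theta)\}$. By the Riemann-Lebesgue lemma for periodic functions, $\sigma_\varepsilon\to\theta$ weakly* in $L^\infty(\Omega)$. Put

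$$q_\varepsilon=\sigma_\varepsilon q^*/\theta,\qquad E_\varepsilon=\{x\in Z:q_\varepsilon(x)=0\}.$$

Then $q_\varepsilon\rightharpoonup q^*$ in $L^2(\Omega)$ and $1_{E_\varepsilon}\ge(1-\sigma_\varepsilon)1_Z$. By (3.4), $\xi^*=0$ a.e. outside $E_\varepsilon$.

*The states.* Let $y_\varepsilon$ be the minimizer on $C$ of the continuous, strongly convex quadratic functional

$$\tfrac12\|y-y^*\|_2^2+\langle\delta,y\rangle+\tfrac12\|\xi^*+1_{E_\varepsilon}y/\varepsilon\|^2 .$$

Set $\eta_\varepsilon=1_{E_\varepsilon}y_\varepsilon/\varepsilon$, $\xi_\varepsilon=\xi^*+\eta_\varepsilon$ and $\delta_\varepsilon=\delta+(y_\varepsilon-y^*,\cdot)_2$. The function $\xi_\varepsilon$ is nonnegative and vanishes outside $E_\varepsilon$. The Euler inequality thus reads

$$\langle\delta_\varepsilon+\xi_\varepsilon/\varepsilon,\;y-y_\varepsilon\rangle\ge0\qquad\forall y\in C.\tag{3.7}$$

Take $y=y^*$. Since $(\xi_\varepsilon,y^*)=0$ and $(\xi_\varepsilon,y_\varepsilon)/\varepsilon=(\xi_\varepsilon,\eta_\varepsilon)\ge\|\eta_\varepsilon\|^2$, we obtain

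$$\|y_\varepsilon-y^*\|_2^2+\|\eta_\varepsilon\|^2\le\langle\delta,y^*-y_\varepsilon\rangle.\tag{3.8}$$

So $y_\varepsilon$ is bounded in $H^2(\Omega)$ and $\eta_\varepsilon$ is bounded in $L^2(\Omega)$. Let $\bar y\in C$ be the weak limit of $y_\varepsilon$ along some sequence $\varepsilon\to0$. The convergence is strong in $L^2(\Omega)$ by Rellich's theorem, hence

$$(1-\theta)\int_Z\bar y\,dx=\lim\int_Z(1-\sigma_\varepsilon)y_\varepsilon\,dx\le\lim\ \varepsilon\int_\Omega\eta_\varepsilon\,dx=0 .$$

Thus $\bar y\in C_Z$, and by (3.2) the right-hand side of (3.8) has a nonpositive limit along this sequence. As $\bar y$ was an arbitrary weak limit point, we have, strongly,

$$y_\varepsilon\to y^*\text{ in }H^2(\Omega),\qquad\eta_\varepsilon\to0\text{ in }L^2(\Omega),\qquad\delta_\varepsilon\to\delta\text{ in }(H^2(\Omega))'.\tag{3.9}$$

*The directions.* Define

$$r_\varepsilon=-q_\varepsilon-\eta_\varepsilon+s_\varepsilon,\qquad s_\varepsilon=(q_\varepsilon-y_\varepsilon/\varepsilon)_+ ,$$

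so that

$$y_\varepsilon+\varepsilon r_\varepsilon=0\ \text{ on }E_\varepsilon,\qquad y_\varepsilon+\varepsilon r_\varepsilon=(y_\varepsilon-\varepsilon q_\varepsilon)_+\ \text{ outside }E_\varepsilon.\tag{3.10}$$

We have $0\le s_\varepsilon\le|q^*|/\theta$ a.e., and $s_\varepsilon=0$ on $Z$ by (3.4). Outside $Z$, $s_\varepsilon(x)$ is eventually zero whenever $y_\varepsilon(x)\to y^*(x)>0$. Every sequence $\varepsilon\to0$ has a subsequence along which $y_\varepsilon\to y^*$ a.e., so $s_\varepsilon\to0$ in $L^2(\Omega)$ by dominated convergence. Consequently $r_\varepsilon\rightharpoonup-q^*$ and $\limsup\|r_\varepsilon\|\le\|q^*\|/\theta<m$. Since $y_\varepsilon\in K$, it follows that $y_\varepsilon+\varepsilon r_\varepsilon\in K_\varepsilon\cap L^2(\Omega)_+$ for small $\varepsilon$.

*The normals.* Put

$$\tilde w_\varepsilon=-\xi_\varepsilon,\qquad w_\varepsilon=-\xi_\varepsilon-\varepsilon\delta_\varepsilon .$$

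Inequality (3.7) says that $w_\varepsilon\in\partial I_C(y_\varepsilon)$. By (3.10), $\xi_\varepsilon\ge0$ is orthogonal to $y_\varepsilon+\varepsilon r_\varepsilon$. So $\tilde w_\varepsilon$ is normal at this point to $L^2(\Omega)_+$, and therefore to its subset $K_\varepsilon\cap L^2(\Omega)_+$. Finally, (3.9) gives $\tilde w_\varepsilon\to-\xi^*$ in $L^2(\Omega)$, $w_\varepsilon\to-\xi^*$ in $(H^2(\Omega))'$ and $(\tilde w_\varepsilon-w_\varepsilon)/\varepsilon=\delta_\varepsilon\to\delta$. These are all the requirements of Definition 3.1. ∎

**Remark 3.1** *The constant $m$ may be fixed from the data alone. If $U_{ad}$ contains the closed ball of radius $\rho$ about $0$, the inequality of Lemma 1.1 at $[0,-\chi,0]$ gives $0\le J(0,-\chi)+(q^*,\chi)$ for $\|\chi\|=\rho$. Hence $\|q^*\|\le(\|y_d\|^2+M\rho^2)/(2\rho)$.*

**Remark 3.2** *Neitzel and Wachsmuth [12] observe that the information carried by Definition 3.1 is unclear. The proof above shows that (3.5) and (3.6), with $m>\|q^*\|$, follow from the explicit system (3.2)-(3.4). Under (3.1), they therefore hold at every admissible triple which is optimal for the convex problem with its own contact set frozen. This includes all local minimizers.*
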